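\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title{No Anytime Order Is Optimal for Off-Line\\ Coalition Structure Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-line search for a coalition structure fixes in advance which structures to evaluate. Its worst case bound is the largest factor by which it can miss the optimum when coalition values are nonnegative. Sandholm, Larson, Andersson, Shehory and Tohm\'e asked whether a single search order can give the best possible bound at every stopping time.

We show that it cannot, even asymptotically. For every sufficiently large number $a$ of agents, every order is at some point worse than the best search of the same size by a constant factor greater than one.

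We also measure the obstruction, counting the structures searched beyond the unavoidable $2^{a-1}$. Fix $h\ge3$ and let $\ln^{2h}a\le r=o(a)$. The bound $(a+r)/(h+1)$ costs $(1+o(1))\binom{a-1}{h-1}^2/r$ such structures. If a search of this minimal size is to be extended so that $r$ is halved, the extension costs asymptotically as much as starting over. Across this range of bounds, every order exceeds the minimal cost somewhere by a factor of at least $20/17-o(1)$. We construct an order for which the factor is at most $4/\ln^2 5+o(1)\approx1.544$.
\end{abstract}

\section{Introduction}

Agents that can benefit from cooperation have to decide how to divide into coalitions. There are usually too many divisions to evaluate them all, so it matters what a partial search can guarantee.

Sandholm et al.\ \cite{S98,S99} showed that with $a$ agents a finite guarantee requires $2^{a-1}$ coalition structures, and that this many suffice. They gave an \emph{anytime} algorithm, whose guarantee improves for as long as it is allowed to run. They also raised the hypothesis that no anytime algorithm is best at all stopping times, because the best small search might not be part of the best large one. A \emph{design-to-time} algorithm, which knows its budget beforehand, would then have a real advantage. Later work improved the order of search \cite{DJ04,RMJ11}, but to our knowledge the hypothesis has remained open.

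This paper proves the hypothesis for off-line search and all large $a$, with a gap that does not vanish as $a$ grows (Theorem~\ref{th:bound}). The gap can be as small as a few percent of the search, so the proof needs the design-to-time optimum including its leading constant. We determine it for a range of bounds just above each of $a/4,a/5,a/6,\dots$ (Theorems~\ref{th:upper} and~\ref{th:lower}). In that range we then find the asymptotic cost of extending a minimal search (Theorems~\ref{th:extend} and~\ref{th:extendtight}), and we place the overhead of the best anytime algorithm between two constants (Theorems~\ref{th:price} and~\ref{th:anytime}).

The obstruction has a simple source. An efficient search sorts the coalitions of a given size into classes, and sees any two disjoint members of a class together. To lower the bound it must merge classes. But a coalition structure that brings together many members of two classes also brings together many members of the same class, and those pairs have been seen already. Our main task is to show that no other way of searching avoids this waste.

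\section{Model of off-line search}

Let $A$ be a set of $a$ agents. Each coalition, that is, each nonempty $S\subseteq A$, has a value $v_S\ge0$. A coalition structure $CS$, also called a \emph{node}, is a partition of $A$ into coalitions. Its value is $V(CS)=\sum_{S\in CS}v_S$, and $CS^*$ denotes an optimal node. Level $l$ consists of the nodes with $l$ coalitions. The top node consists of singletons. A $j$-coalition has $j$ agents.

A \emph{search} is a set $N$ of nodes, chosen without knowledge of $v$. Its \emph{bound} is
\[
k(N)=\sup_{v\ne0}\ \frac{V(CS^*)}{\max_{CS\in N}V(CS)} .
\]
The bound is finite exactly when every coalition occurs in a node of $N$. Levels 1 and 2 achieve this with $2^{a-1}$ nodes, and no smaller search does \cite{S98}. We call $t(N)=|N|-2^{a-1}$ the number of \emph{extra nodes}. The best bound attainable with $n$ nodes is $k^*(n)=\min_{|N|=n}k(N)$. An \emph{anytime algorithm} $\cA$ specifies, for each $a$, an ordering of all nodes. Its searches are the prefixes of that ordering.

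Throughout, $h\ge3$ is a fixed integer and $a\to\infty$. Implicit constants may depend on $h$. We study bounds of the form
\[
\kappa(r)=\frac{a+r}{h+1}.
\]
A function $r=r(a)$ is \emph{admissible} if $r=\Omega(\ln^{2h}a)$ and $r=o(a)$. Table~\ref{ta:symbols} defines the remaining notation.

\begin{table}[htb]
\centering
\begin{tabular}{|c|l|}
\hline
$D$ & $\binom{a-1}{h-1}$, the number of $h$-coalitions containing a given agent.\\
$t^*(r)$ & Least $t(N)$ among all searches with $k(N)\le\kappa(r)$.\\
$t_\cA(r)$ & Least $t(N)$ among prefixes of $\cA$ with $k(N)\le\kappa(r)$.\\
$g(\theta)$ & $1/\theta$ for $0<\theta\le1/2$, and $4(1-\theta)$ for $1/2\le\theta<1$.\\
\hline
\end{tabular}
\caption{\it Notation for the cost of search.}
\label{ta:symbols}
\end{table}

\section{Minimal search to establish a given bound}

This section shows that $t^*(r)$ is asymptotic to $D^2/r$ for admissible $r$.

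\subsection{A search that suffices}

We turn a collection of disjoint coalitions into a node by adding the other agents as singletons. The first lemma is a crude tool that will handle lower order terms.

\begin{lemma}\label{le:random}
Fix $j$ and $q$. Consider a family of $j$-coalitions in which each agent lies in at most $d\ge1$ members. There are $O(d^q\ln a)$ nodes such that any $q$ disjoint members occur together in one of them.
\end{lemma}
\begin{proof}
Mark each member independently with probability $1/(2qjd)$. Form a node from the marked members that meet no other marked member. Given $q$ disjoint members, at most $qjd$ others meet them. So all $q$ appear in the node with probability at least $\frac12(2qjd)^{-q}$. There are at most $a^{qj}$ choices of $q$ members, and a union bound shows that $O(d^q\ln a)$ independent trials suffice.
\end{proof}

For $2\le j<h$ put $q_j=\lceil(h+1)/j\rceil$, and apply Lemma~\ref{le:random} to all $j$-coalitions with $q=q_j$ and $d=a^{j-1}$. The resulting nodes and the top node are the \emph{auxiliary nodes}. We claim that $(j-1)q_j\le2h-4$. This is clear if $q_j=2$. Otherwise $j(q_j-1)\le h$ gives $j\le h/2$, and so
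\[
(j-1)q_j=j(q_j-1)+j-q_j\le 3h/2-3\le2h-4 .
\]
Thus there are $O(a^{2h-4}\ln a)=o(D^2/a)$ auxiliary nodes.

A \emph{class} is a set of $h$-coalitions. A search \emph{links} a class if any two disjoint members of the class occur together in one of its nodes.

\begin{lemma}\label{le:classes}
Suppose that $k(N)$ is finite, that $N$ contains the auxiliary nodes, and that the $h$-coalitions are partitioned into at most $s$ classes linked by $N$. Then $k(N)\le\kappa(s+h^2)$.
\end{lemma}
\begin{proof}
We divide the coalitions of $CS^*$ into batches, each contained in a node of $N$. A coalition with more than $h$ agents is a batch by itself. The $h$-coalitions are paired within their classes, leaving $i\le s$ of them as batches by themselves. For $2\le j<h$, the $j$-coalitions form batches of $q_j$ and at most one smaller batch. The singletons form one batch.

Apart from the $i$ unpaired coalitions and at most $h-1$ other batches, each batch has at least $h+1$ agents. The number of batches is therefore at most
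\[
i+\frac{a-hi}{h+1}+h-1\le\kappa(s+h^2).
\]
Values are nonnegative, so no batch is worth more than the best node of $N$.
\end{proof}

To get the right leading constant we must link classes with almost no repetition of pairs. Let $F$ be the field with $b$ elements, where $b>h$ is prime. Call a vector in $F^h$ \emph{full} if it has no zero coordinate. Call an affine line \emph{good} if its direction is full.

\begin{lemma}\label{le:lines}
There is a set of at most $b^{h-1}+O(b^{h-2})$ good lines that covers $F^h$ and contains a line in every full direction.
\end{lemma}
\begin{proof}
Let $e=(1,0,\dots,0)$, $E=\{x:\sum_jx_j=0\}$ and $E_j=\{x\in E:x_j=0\}$. Choose a linear map $Q:E\to E$ with irreducible characteristic polynomial. Its only invariant subspaces are $0$ and $E$. Since $\dim E\ge2$, the map $\delta+Q$ is invertible for every $\delta\in F$. Hence the $b^{h-1}$ lines
\[
L_s=\{\delta e+(\delta+Q)s:\delta\in F\},\qquad s\in E,
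\]
partition $F^h$. The line $L_s$ has direction $e+s$. Keep the good lines $L_s$. They supply every full direction outside $E$. Add one line for each of the $O(b^{h-2})$ full directions in $E$.

A discarded line has $s_j=-e_j$ for some $j$. For fixed $j$ and $\delta$, the points $\delta e+(\delta+Q)s$ with $s_j=-e_j$ form a coset of $U=(\delta+Q)E_j$, and this coset has $b^{h-2}$ points. Suppose that $U$ is none of $E_1,\dots,E_h$. Then at most $hb^{h-3}<|U|$ of its vectors have a zero coordinate. So $U$ contains a full vector, and the coset is a union of $b^{h-3}$ good lines. Add these lines, at most $hb^{h-2}$ in total.

For given $j$ and $l$, at most one $\delta$ satisfies $(\delta+Q)E_j=E_l$. Indeed, subtracting the images for two such values gives $E_j\subseteq E_l$. Then $E_j=E_l$ is invariant under $Q$, which is impossible. So at most $h^2$ cosets remain. Cover each of their points by its own good line.
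\end{proof}

\begin{lemma}\label{le:design}
Let $X_{ij}$, for $1\le i\le m$ and $1\le j\le h$, be disjoint sets of at most $b$ agents each, where $m\le b$. Consider the class of coalitions that, for some $i$, take one agent from each of $X_{i1},\dots,X_{ih}$. It can be linked with $(1+O(1/b))\,b^{2h-2}$ nodes.
\end{lemma}
\begin{proof}
Regard the indices $i$ as distinct elements of $F$, and label the agents of each $X_{ij}$ by distinct elements of $F$. A member of the class is then described by a pair $(i,x)$ with $x\in F^h$. For each line $w+Fu$ from Lemma~\ref{le:lines}, and each of the $b^{h-1}$ cosets $C$ of $Fu$, form a node from all members $(i,x)$ with $x-iw\in C$. These members are disjoint because $u$ is full.

Let $(i,x)$ and $(i',x')$ be disjoint members. If $i=i'$, then $x-x'$ is full, and we choose a line in that direction. Otherwise we choose a line through $(x-x')/(i-i')$. In both cases $x-iw$ and $x'-i'w$ lie in the same coset of $Fu$.
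\end{proof}

Now divide the agents as evenly as possible into $\gamma=h\lceil\ln^2a\rceil$ groups. Baranyai's theorem \cite{B75} states that if $h$ divides $\gamma$, then the $h$-subsets of a $\gamma$-set can be partitioned into
\[
R=\binom{\gamma-1}{h-1}
\]
perfect matchings. Apply it to the set of groups. Here $R=\Theta(\ln^{2h-2}a)$. The \emph{region} of a matching consists of the $h$-coalitions whose agents lie in $h$ distinct groups that form an edge of the matching. The $h$-coalitions with two agents in one group form the \emph{remainder}.

\begin{lemma}\label{le:regions}
The following hold uniformly for real $\nu$ with $\ln a\le\nu\le a/R$.
\begin{enumerate}
\item Each region can be partitioned into at most $\nu$ classes that can all be linked with $(1+o(1))D^2/(R^2\nu)$ nodes.
\item The remainder can be partitioned into $o(R\nu)$ classes that can all be linked with $o(D^2/(R\nu))$ nodes.
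\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\beta=\lfloor\nu^{1/(h-1)}\rfloor$. Split each group as evenly as possible into $\beta$ subgroups, indexed by $\mathbb Z_\beta$. Fix an order of the groups in each edge of the matching. A coalition of the region then has subgroup indices $(i_1,\dots,i_h)$, and we classify it by $(i_2-i_1,\dots,i_h-i_1)$. This gives $\beta^{h-1}\le\nu$ classes. Each has the form in Lemma~\ref{le:design} with $m=\gamma\beta/h$.

We have $(\gamma\beta)^{h-1}=(1+o(1))(h-1)!\,R\nu$ and $R\nu\le a$. Hence $(\gamma\beta)^2\le(2+o(1))a$. By the prime number theorem, there is a prime $b=(1+o(1))a/(\gamma\beta)$ at least as large as every subgroup. Then $m/b\le2/3+o(1)$, so Lemma~\ref{le:design} applies. The total number of nodes is at most
\[
(1+o(1))\beta^{h-1}\Big(\frac a{\gamma\beta}\Big)^{2h-2}=(1+o(1))\frac{D^2}{R^2\nu}.
\]

2. Each agent lies in $O(D/\gamma)$ members of the remainder. Greedy coloring therefore splits the remainder into $O(D/\gamma)$ families of disjoint coalitions. Distribute these families evenly among $s=\lceil R\nu/\ln a\rceil$ classes. Since $D/(\gamma s)\to\infty$, each agent lies in $O(D/(\gamma s))$ members of each class. Lemma~\ref{le:random} with $q=2$ links all the classes with
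\[
O\Big(\frac{D^2\ln a}{\gamma^2s}\Big)=O\Big(\frac{D^2}{R\nu\ln^2a}\Big)
\]
nodes.
\end{proof}

\begin{theorem}\label{th:upper}
Let $r=\Omega(\ln^{2h}a)$ and $r\le a$. There is a set of $(1+o(1))D^2/r$ nodes whose union with any search of finite bound has bound at most $\kappa(r)$. In particular, $t^*(r)\le(1+o(1))D^2/r$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:regions} to all $R$ regions and to the remainder. Choose $\nu=(1-o(1))r/R$ so that there are at most $r-h^2$ classes in all. Add the auxiliary nodes and use Lemma~\ref{le:classes}. For the last claim, take the union with levels 1 and 2.
\end{proof}

\subsection{No smaller search suffices}

A search of finite bound need not contain level 2. It may replace many nodes on that level by nodes with more coalitions, so $t(N)$ does not simply count the nodes above level 2. The next lemma shows that for our purposes it behaves as if it did.

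\begin{lemma}\label{le:bundles}
If $k(N)$ is finite, there are $t(N)$ families of coalitions, called \emph{bundles}, with the following properties.
\begin{enumerate}
\item Every node of $N$ with at least three coalitions is a subset of a bundle.
\item Any two members of a bundle are nested, are disjoint, or have union $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each coalition $S\ne A$ choose a node $f(S)\in N$ that contains it. Form a multigraph whose vertices are the nodes of $N$ other than $\{A\}$. For each of the $2^{a-1}-1$ unordered pairs $\{S,A\setminus S\}$ of coalitions, put an edge between $f(S)$ and $f(A\setminus S)$. A loop can occur only at a node $\{S,A\setminus S\}$, and that node then has no other edge.

Consider a walk $P_0,\dots,P_l$ with no loops, in which consecutive edges are distinct. Write its $i$th edge as $f(A\setminus S_i)=P_{i-1}$, $f(S_i)=P_i$. Then $S_i$ and $A\setminus S_{i+1}$ are different coalitions of $P_i$, so $S_i\subseteq S_{i+1}$. The inclusion is strict because the edges differ. Thus there are no cycles other than loops, and each component is a single vertex with a loop or a tree. The number of trees is the number of vertices minus the number of edges, which is $t(N)$.

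The bundle of a tree consists of all coalitions in its nodes. Property 1 is immediate. Two coalitions of one node are disjoint. Otherwise let $X\in P_0$ and $Y\in P_l$, where $P_0,\dots,P_l$ is a path in the tree. Either $X\subseteq S_1$ or $X=A\setminus S_1$. Either $Y=S_l$ or $Y\subseteq A\setminus S_l$. Since $S_1\subseteq S_l$, property 2 holds in all four cases.
\end{proof}

For $j\in\{h,h+1\}$ and large $a$, the $j$-coalitions in a bundle are therefore disjoint, and there are at most $a/j$ of them.

We now pass to a problem about set systems. Let $\cK$ be a family of subsets of a finite set $\Omega$, with repetitions allowed. A subset of $\Omega$ is \emph{independent} if it meets each member of $\cK$ in at most one element. Let $\alpha(\cK)$ be the largest size of an independent set, and define the \emph{cost}
\[
c(\cK)=\sum_{K\in\cK}\Big(\frac{|K|}{|\Omega|}\Big)^2 .
\]

\begin{lemma}\label{le:reduce}
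Fix $\theta\in(0,1]$, and let $r\to\infty$ with $r\le a/(4h)$. Suppose that $N\subseteq N'$, $k(N)\le\kappa(r)$, $k(N')\le\kappa(\theta r)$ and $t(N')=O(D^2/r)$. Then there are a set $\Omega$ of size $(1-o(1))\binom ah$, a family $\cK$ that covers $\Omega$, and a family $\cL$ of subsets of $\Omega$, such that
\begin{align*}
\alpha(\cK)&\le(1+o(1))r, & c(\cK)&\le(1+o(1))\Big(\frac{t(N)}{D^2}+\frac{h^2}a\Big),\\
\alpha(\cK\cup\cL)&\le(1+o(1))\theta r, & c(\cL)&\le(1+o(1))\frac{|N'\setminus N|}{D^2}.
\end{align*}
\end{lemma}
\begin{proof}
Take the bundles of $N$, and regard each node of $N'\setminus N$ as one more bundle. There are $t(N')$ bundles in all. Let $\Omega$ be the set of $h$-coalitions that lie in at most $D/\sqrt r$ bundles. Since $\binom ah=Da/h$, the fraction of $h$-coalitions excluded is at most $t(N')\sqrt r/D^2=O(r^{-1/2})$.

Let $\cK$ consist of the intersections of $\Omega$ with the bundles of $N$ and, for each agent, the set of members of $\Omega$ containing that agent. Let $\cL$ consist of the intersections of $\Omega$ with the nodes of $N'\setminus N$. A set that comes from a bundle has size at most $a/h$. A set that comes from an agent has size at most $D$. This gives both cost estimates.

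Let $I$ be independent for $\cK$, with $|I|\le a/(2h)$. Its members are disjoint coalitions, and no two share a node of $N$. Order the remaining agents at random; there are at least $a/2$ of them. Cut the sequence into $\lfloor(a-h|I|)/(h+1)\rfloor$ \emph{new} coalitions of size $h+1$. A given $(h+1)$-coalition is new with probability $O(a^{-h})$. Two given distinct ones are both new with probability $O(a^{-2h})$.

Count the pairs that share a bundle and consist of a new coalition together with either another new coalition or a member of $I$. Their expected number is at most
\[
t(N')\,a^2\,O(a^{-2h})+|I|\,\frac D{\sqrt r}\,a\,O(a^{-h})=O\Big(\frac1r+\frac{|I|}{\sqrt r}\Big).
\]
Fix an outcome with at most this many pairs, and delete a new coalition from each pair. Give value 1 to the surviving new coalitions and to the members of $I$. Give value 0 to all other coalitions. Every node of $N$ has value at most 1, while the coalitions of value 1 are disjoint. Hence
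\[
\frac{a+r}{h+1}\ge k(N)\ge|I|+\frac{a-h|I|}{h+1}-O\Big(1+\frac{|I|}{\sqrt r}\Big).
\]
It follows that $|I|\le(1+o(1))r$. This is less than $\lfloor a/(2h)\rfloor$, so the restriction on $|I|$ excluded no independent set. The same argument, applied to $N'$ and $\cK\cup\cL$, bounds $\alpha(\cK\cup\cL)$.
\end{proof}

The next lemma is the greedy proof of Tur\'an's theorem, in the stability form due to F\"uredi \cite{F15}. Given a partition of $\Omega$, call an unordered pair of elements \emph{crossing} if they lie in different parts but in a common member of $\cK$.

\begin{lemma}\label{le:turan}
Suppose that $\cK$ covers $\Omega$ and $\alpha(\cK)\le r$. Then $\Omega$ has a partition into $p\le r$ nonempty parts $\Omega_i$, of relative sizes $x_i=|\Omega_i|/|\Omega|$, with at most $|\Omega|^2\big(c(\cK)-\sum_ix_i^2\big)$ crossing pairs. In particular, $c(\cK)\ge1/r$.
\end{lemma}
\begin{proof}
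Call two elements, possibly equal, neighbors if they lie in a common member of $\cK$. At step $i$, choose a remaining element with the fewest remaining neighbors, and remove these neighbors as $\Omega_i$. The chosen elements form an independent set, so $p\le r$.

Let $m_0$ count the ordered pairs of neighbors within parts, and let $m_1$ count the crossing pairs. Every element of $\Omega_i$ had at least $|\Omega_i|$ remaining neighbors at step $i$. Summing gives $m_0+m_1\ge\sum_i|\Omega_i|^2$. Also $m_0+2m_1\le\sum_{K\in\cK}|K|^2$. Subtraction gives the first claim, and $\sum_ix_i^2\ge1/r$ gives the second.
\end{proof}

\begin{theorem}\label{th:lower}
For admissible $r$, $t^*(r)=(1+o(1))D^2/r$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:upper} gives the upper bound. Apply Lemma~\ref{le:reduce} with $\theta=1$ and with $N=N'$ a smallest search of bound at most $\kappa(r)$. By Lemma~\ref{le:turan}, $t^*(r)/D^2+h^2/a\ge(1-o(1))/r$. Since $r=o(a)$, the term $h^2/a$ is negligible.
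\end{proof}

\section{Lowering the bound of a search already made}

Tur\'an's theorem alone would allow the bound to be lowered from $\kappa(r)$ to $\kappa(\theta r)$ with $(1/\theta-1)D^2/r$ further nodes. We show that the true cost is higher.

The tool is a Hall-type theorem of Aharoni, Berger and Meshulam. The \emph{fractional width} $w^*(\cF)$ of a finite hypergraph $\cF$ is the minimum of $\sum_{P\in\cF}f(P)$ over all $f\ge0$ that satisfy $\sum_{P'\in\cF}f(P')\,|P\cap P'|\ge1$ for every $P\in\cF$.

\medskip\noindent
\textbf{Theorem} (\cite[Theorem 1.5]{ABM05}). \emph{Let $\cF_1,\dots,\cF_p$ be hypergraphs. If $w^*(\bigcup_{i\in J}\cF_i)>|J|-1$ for every nonempty $J\subseteq\{1,\dots,p\}$, then there are pairwise disjoint edges $P_1\in\cF_1,\dots,P_p\in\cF_p$.}

\begin{lemma}\label{le:key}
Let $r$ be a positive integer and let $0<\theta<1$. Suppose that $\cK$ covers $\Omega$, $\alpha(\cK)\le r$ and $\alpha(\cK\cup\cL)\le\theta r$. Put
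\[
\varepsilon=r\,c(\cK)-1\ge0,\qquad z=r\,c(\cL)+4\varepsilon+\frac r{|\Omega|}.
\]
\begin{enumerate}
\item If $\theta\le3/8$, then $z\ge1/\theta$.
\item If $\sqrt\varepsilon\le1-\theta$, then $z\ge g(\theta)\big(1-\sqrt\varepsilon/(1-\theta)\big)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: replacing $\cK$ by a partition.} Take the partition from Lemma~\ref{le:turan}. Define $\sigma\ge0$ by $r\sum_ix_i^2=1+\sigma^2$. There are at most $|\Omega|^2(\varepsilon-\sigma^2)/r$ crossing pairs, and in particular $\sigma^2\le\varepsilon$. Let $\cP$ consist of the members of $\cL$, all crossing pairs, and all one-element subsets of $\Omega$. Then
\begin{equation}\label{eq:Z}
Z:=r\,c(\cP)\le z-4\sigma^2 .
\end{equation}
For $u\in\Omega$ let $P_u$ be the set of members of $\cP$ that contain $u$. These sets are nonempty and distinct. Elements from different parts whose sets $P_u$ are pairwise disjoint form an independent set for $\cK\cup\cL$.

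Let $W_{uw}=|P_u\cap P_w|$. This is a Gram matrix, so it is positive semidefinite. It has nonnegative entries, a positive diagonal, and $\mathbf 1^TW\mathbf 1=|\Omega|^2c(\cP)$.

\emph{Step 2: choosing weights.} Write $y(X)=\sum_{u\in X}y_u$. Let $y\in\mathbb R^\Omega$ maximize $y(\Omega)-\frac12y^TWy$ subject to $y\ge0$ and $y(\Omega_i)\le1$ for all $i$. Then $y\ne0$. The Karush--Kuhn--Tucker conditions give numbers $\lambda_i\ge0$ such that
\[
(Wy)_u\ge1-\lambda_i\quad\text{for }u\in\Omega_i,\quad\text{with equality if }y_u>0,
\]
and such that $y(\Omega_i)=1$ whenever $\lambda_i>0$. It follows that $\lambda_i\le1$, and that $(Wy)_u\le1$ whenever $y_u>0$. With $Y=y(\Omega)$ and $\Lambda=\sum_i\lambda_i$, we also get
\begin{equation}\label{eq:kkt}
0<y^TWy=Y-\Lambda,\qquad \mathbf 1^TWy\ge|\Omega|\Big(1-\sum_i\lambda_ix_i\Big).
\end{equation}

\emph{Step 3: $Y\le\theta r$.} Let $d=p-\lceil Y\rceil\ge0$. Let $\cF_i$ consist of the sets $P_u$ with $u\in\Omega_i$ and $y_u>0$, together with $d$ dummy edges. The dummy edges are singletons on new elements and are the same for every $i$.

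Fix a nonempty $J$, and let $X=\{u\in\bigcup_{i\in J}\Omega_i:y_u>0\}$. Let $f$ be feasible in the definition of $w^*(\bigcup_{i\in J}\cF_i)$. Each dummy edge has weight at least 1. Moreover,
\[
y(X)\le\sum_{u\in X}y_u\sum_{w\in X}f(P_w)W_{uw}\le\sum_{w\in X}f(P_w)(Wy)_w\le\sum_{w\in X}f(P_w).
\]
Since $y(X)\ge Y-(p-|J|)$, the fractional width is at least
\[
Y-(p-|J|)+d=|J|+Y-\lceil Y\rceil>|J|-1 .
\]
The theorem of Aharoni, Berger and Meshulam gives $p$ disjoint representatives. At most $d$ of them are dummies. The others yield an independent set for $\cK\cup\cL$ of size at least $\lceil Y\rceil$. Hence $Y\le\theta r$.

\emph{Step 4: the estimate.} Put $\ell=\Lambda/r$, so that $0\le\ell<\theta$. Set $x_i=\lambda_i=0$ for $p<i\le r$. We have $\sum_i\lambda_i^2\le r\ell$ and $\sum_{i=1}^r(x_i-1/r)^2=\sigma^2/r$. Therefore
\[
\sum_i\lambda_ix_i=\ell+\sum_{i=1}^r\lambda_i(x_i-1/r)\le\ell+\sigma\sqrt\ell .
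\]
Positive semidefiniteness gives $(\mathbf 1^TWy)^2\le(\mathbf 1^TW\mathbf 1)(y^TWy)$. Together with (\ref{eq:kkt}) and Step 3, this yields
\begin{equation}\label{eq:main}
1-\ell\le\sqrt{Z(\theta-\ell)}+\sigma\sqrt\ell .
\end{equation}

For part 1, apply the Cauchy--Schwarz inequality to (\ref{eq:main}) and use (\ref{eq:Z}):
\[
(1-\ell)^2\le(Z+4\sigma^2)(\theta-\ell+\ell/4)\le z(\theta-3\ell/4).
\]
If $\theta\le3/8$, then $\theta-3\ell/4\le\theta(1-2\ell)\le\theta(1-\ell)^2$. So $z\theta\ge1$.

For part 2, note that $\sigma\sqrt\ell\le\sqrt\varepsilon\le(1-\ell)\sqrt\varepsilon/(1-\theta)$. Thus (\ref{eq:main}) gives
\[
z\ge Z\ge\frac{(1-\ell)^2}{\theta-\ell}\Big(1-\frac{\sqrt\varepsilon}{1-\theta}\Big)^2 .
\]
The first factor is at least $4(1-\theta)$, because $1-\ell=(1-\theta)+(\theta-\ell)$. If $\theta\le1/2$, it is also at least $1/\theta$, because $\theta(1-\ell)^2\ge\theta-2\theta\ell\ge\theta-\ell$.
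\end{proof}

We will apply Lemma~\ref{le:key} to the families from Lemma~\ref{le:reduce}. To do so, replace $r$ by an integer $(1+o(1))r$ that is at least as large as both $\alpha(\cK)$ and $\alpha(\cK\cup\cL)/\theta$. The quantities in Lemma~\ref{le:key} then satisfy
\begin{equation}\label{eq:apply}
\varepsilon\le\frac{r\,t(N)}{D^2}+\frac{h^2r}a-1+o(1),\qquad
z\le\frac{r\,|N'\setminus N|}{D^2}+4\varepsilon+o(1).
\end{equation}

\begin{theorem}\label{th:extend}
Fix $0<\theta<1$ and let $r$ be admissible. Suppose that $k(N)\le\kappa(r)$ and $t(N)\le(1+o(1))t^*(r)$. Then every $N'\supseteq N$ with $k(N')\le\kappa(\theta r)$ satisfies
\[
|N'\setminus N|\ge(g(\theta)-o(1))\frac{D^2}r .
\]
For $\theta\le1/2$, the right side is $(1-o(1))t^*(\theta r)$.
\end{theorem}
\begin{proof}
We may assume that $|N'\setminus N|\le g(\theta)D^2/r$, so Lemma~\ref{le:reduce} applies. Theorem~\ref{th:lower} and (\ref{eq:apply}) give $\varepsilon=o(1)$. Part 2 of Lemma~\ref{le:key} now gives the inequality. The last sentence follows from Theorem~\ref{th:lower}.
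\end{proof}

\begin{theorem}\label{th:extendtight}
The estimate in Theorem~\ref{th:extend} is asymptotically tight. For $\theta\le1/2$ it is attained for every such $N$, and for $\theta>1/2$ it is attained for some such $N$.
\end{theorem}
\begin{proof}
For $\theta\le1/2$, add the nodes that Theorem~\ref{th:upper} provides for $\theta r$.

For $\theta>1/2$, let $N$ be the search constructed in Theorem~\ref{th:upper}, which has at most $\nu=(1-o(1))r/R$ classes per region. Apply Lemma~\ref{le:regions} again, with parameter $\nu/2$, to $(2(1-\theta)+o(1))R$ of the regions. With a suitable choice of the $o(1)$ term, at most $\theta r-h^2$ classes remain. Each of these regions costs $(2+o(1))D^2/(Rr)$ nodes, for a total of $(4(1-\theta)+o(1))D^2/r$.
\end{proof}

So when $r$ is to be halved, the extra nodes of a minimal search are asymptotically of no use.

\subsection{Impossibility results for anytime search}

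An anytime algorithm might deliberately use a larger search at first, in order to extend it more cheaply later. Part 1 of Lemma~\ref{le:key} limits what this can achieve.

\begin{theorem}\label{th:price}
For every anytime algorithm $\cA$ and every admissible $r$,
\[
\max\Big\{\frac{t_\cA(r)}{t^*(r)},\ \frac{t_\cA(3r/8)}{t^*(3r/8)}\Big\}\ge\frac{20}{17}-o(1).
\]
\end{theorem}
\begin{proof}
Let $\rho$ be the maximum. We may assume that $\rho\le2$. Let $N\subseteq N'$ be the shortest prefixes of $\cA$ with bounds at most $\kappa(r)$ and $\kappa(3r/8)$. Put $\tau=r\,t(N)/D^2$ and $\tau'=r\,t(N')/D^2$. By Theorem~\ref{th:lower}, $\tau\le\rho+o(1)$ and $\tau'\le8\rho/3+o(1)$. Part 1 of Lemma~\ref{le:key} and (\ref{eq:apply}) give
\[
\frac83\le(\tau'-\tau)+4(\tau-1)+o(1)\le\frac{17}3\rho-4+o(1).\qedhere
\]
\end{proof}

Theorem~\ref{th:price} concerns extra nodes, which are few compared with $2^{a-1}$. The next theorem uses the original measure of Sandholm et al., the bound as a function of the total number of nodes. It proves their hypothesis for large $a$. We have not tried to optimize its constant.

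\begin{theorem}\label{th:bound}
For every sufficiently large $a$ there are $n_1<n_2$ such that no two searches $N_1\subseteq N_2$ with $|N_i|=n_i$ both satisfy
\[
k(N_i)\le1.0004\,k^*(n_i).
\]
Hence every anytime algorithm exceeds the optimal bound by a factor greater than $1.0004$ at one of these two stopping times.
\end{theorem}
\begin{proof}
Take $h=3$, $r_1=a/72$ and $r_2=a/192=3r_1/8$. Let
\[
n_i=2^{a-1}+\max\{t^*(r_i),\lceil D^2/r_i\rceil\}.
\]
By Theorem~\ref{th:upper}, $n_i-2^{a-1}=(1+o(1))D^2/r_i$. Also $k^*(n_i)\le\kappa(r_i)$.

Suppose that such $N_1\subseteq N_2$ exist for infinitely many $a$. We have $a+r_i\le193r_i$ and $0.0004\cdot193<0.08$. Therefore $k(N_i)\le\kappa(1.08r_i)$. Apply Lemmas~\ref{le:reduce} and~\ref{le:key} with $r=1.08r_1=0.015a$ and $\theta=3/8$. By (\ref{eq:apply}),
\begin{align*}
\varepsilon&\le1.08+9\cdot0.015-1+o(1)=0.215+o(1),\\
z&\le1.08\cdot\tfrac53+4\cdot0.215+o(1)=2.66+o(1).
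\end{align*}
This contradicts $z\ge8/3$.
\end{proof}

\subsection{An anytime algorithm with small overhead}

The algorithm below discards the old classes of a region and links fewer, larger ones in their place. It does this one region at a time, so the work in progress is always a small part of the total. Nodes that have already been searched are skipped.

\begin{algorithm}\label{al:stagger}
\textbf{STAGGERED-SEARCH} (for a fixed $h\ge3$)
\begin{enumerate}
\item Search levels 1 and 2, and then the auxiliary nodes.
\item Number the regions $0,\dots,R-1$ and let $\nu_i=(a/R)\,5^{-i/R}$. For $i=0,1,2,\dots$, as long as $\nu_i\ge\ln a$, perform round $i$:
\begin{itemize}
\item Search the nodes that Lemma~\ref{le:regions} provides for region $i\bmod R$ with parameter $\nu_i$.
\item If $R$ divides $i$, do the same for the remainder.
\end{itemize}
\item Search all other nodes in any order.
\end{enumerate}
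\end{algorithm}

\begin{theorem}\label{th:anytime}
For every admissible $r$, Algorithm~\ref{al:stagger} satisfies
\[
t_\cA(r)\le\Big(\frac4{\ln^25}+o(1)\Big)t^*(r).
\]
\end{theorem}
\begin{proof}
After round $i\ge R-1$, use the latest partition of each region and of the remainder. The number of classes is at most
\[
\sum_{j=0}^{R-1}\nu_{i-j}+o(R\nu_i)=\frac{4\nu_i}{5^{1/R}-1}+o(R\nu_i)=(1+o(1))\frac{4R\nu_i}{\ln5}.
\]
The number of extra nodes searched so far is at most
\[
(1+o(1))\frac{D^2}{R^2\nu_i}\sum_{j\ge0}5^{-j/R}+o\Big(\frac{D^2}{R\nu_i}\Big)=(1+o(1))\frac{D^2}{R\nu_i\ln5}.
\]
The $o(\cdot)$ term on the left covers the auxiliary nodes and the geometric sum of the costs for the remainder.

The ratio $\nu_{i+1}/\nu_i$ tends to 1. Since $r$ is admissible, there is therefore a round $i\ge R-1$ with $4R\nu_i/\ln5=(1-o(1))r$ after which there are at most $r-h^2$ classes. By Lemma~\ref{le:classes}, the bound is then at most $\kappa(r)$. At most $(4/\ln^25+o(1))D^2/r$ extra nodes have been searched. Now apply Theorem~\ref{th:lower}.
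\end{proof}

\begin{corollary}\label{co:never}
If an anytime algorithm has $t_\cA(r)\le(1+o(1))t^*(r)$ for an admissible $r$, then $t_\cA(5r/8)\ge(25/16-o(1))\,t^*(5r/8)$.
\end{corollary}
\begin{proof}
Since $g(5/8)=3/2$, Theorems~\ref{th:lower} and~\ref{th:extend} give $t_\cA(5r/8)\ge(5/2-o(1))D^2/r$. On the other hand, $t^*(5r/8)=(8/5+o(1))D^2/r$.
\end{proof}

Note that $4/\ln^25<1.545<25/16$. So an anytime algorithm that matches the guarantee of Theorem~\ref{th:anytime} throughout the admissible range cannot be asymptotically optimal at \emph{any} admissible $r$.

\subsection{Comparison to other algorithms}

For admissible $r$ we have $\kappa(r)<\lfloor a/h\rfloor$. A search with bound at most $\kappa(r)$ must therefore see two $h$-coalitions together. Otherwise we could give value 1 to $\lfloor a/h\rfloor$ disjoint $h$-coalitions and 0 to the rest.

\begin{itemize}
\item \textbf{Search by levels.} After levels 1 and 2, the algorithm of Sandholm et al.\ works down from the top node. Two $h$-coalitions first occur together on level $a-2h+2$. The level before it already has $\Theta(a^{4h-6})$ nodes. Algorithm~\ref{al:stagger} needs $O(a^{2h-2}/r)$ extra nodes.
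\item \textbf{Search by coalition sizes.} Suppose that a search is a union of subspaces, each consisting of all nodes with a given list of coalition sizes. By symmetry it sees every two disjoint $h$-coalitions together. A bundle holds at most $a/h$ such coalitions, so Lemma~\ref{le:bundles} forces at least $(1-o(1))D^2$ extra nodes. This exceeds $t^*(r)$ by a factor of at least $(1-o(1))r$.
\end{itemize}

\section{Related research}

The model, the threshold $2^{a-1}$ and the hypothesis proved here are due to Sandholm et al.\ \cite{S98,S99}. Larson and Sandholm \cite{LS00} found experimentally that none of three particular anytime algorithms dominates the others on average. Our impossibility results concern the worst case and cover all orders.

Dang and Jennings \cite{DJ04} improved the order of search. Rahwan, Michalak and Jennings \cite{RMJ11} studied the minimum search for a prescribed bound, which is the closest earlier work to Theorem~\ref{th:lower}. Both papers work with subspaces defined by coalition sizes. We minimize over arbitrary sets of nodes, and the comparison above shows that this changes the answer. Algorithms that use the values of individual coalitions to decide which structures to build, such as those of Service and Adams \cite{SA11}, are outside the off-line model. See \cite{RMWJ15} for a survey.

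Russell and Zilberstein \cite{RZ91} showed that doubling the budget turns an algorithm with a known deadline into an interruptible one, at a cost of a factor 4. Geometric round-robin schedules for several problem instances are also known \cite{ZCC03}. Algorithm~\ref{al:stagger} applies that idea to the regions of a single search. Lower bounds for nested solutions of other optimization problems appear in the literature on incremental maximization \cite{BDG17}.

On the combinatorial side, families with small independence number are lottery systems, whose connection with Tur\'an numbers is well known \cite{Si23}. Ku and Aw \cite{KA10} study a related covering problem for perfect matchings of graphs. Lemma~\ref{le:lines} starts from the classical regular spread of a finite projective space, and its repair step is modeled on switching a regulus. Lemma~\ref{le:bundles} is related to the tree representation of cross-free families \cite{EG77}. The existence of disjoint representatives in Lemma~\ref{le:key} rests entirely on \cite{ABM05}.

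\section{Conclusions and future research}

For large numbers of agents, knowing the deadline is an advantage in off-line coalition structure generation. Every anytime order loses a constant factor in its bound at some stopping time. For bounds $(a+r)/(h+1)$ with fixed $h\ge3$ and admissible $r$, we determined the asymptotic size of a minimal search and the asymptotic cost of extending one.

In that range, the best possible anytime overhead in extra nodes lies between $20/17$ and $4/\ln^25$. We have not closed this gap. Our lower bound compares only two stopping times, and an argument that uses many of them may do better. The leading constant of $t^*(r)$ for $r$ proportional to $a$ is also left open, as are bounds between $a/3$ and $a/2$, where Lemma~\ref{le:lines} does not apply. Finally, Theorem~\ref{th:bound} does not identify the smallest number of agents for which an optimal anytime order fails to exist.

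\begin{thebibliography}{99}
\footnotesize
\bibitem{ABM05} R. Aharoni, E. Berger and R. Meshulam. Eigenvalues and homology of flag complexes and vector representations of graphs. \emph{Geometric and Functional Analysis} 15, 2005. Theorem numbering as in arXiv:math/0312482.
\bibitem{B75} Zs. Baranyai. On the factorization of the complete uniform hypergraph. In \emph{Infinite and Finite Sets}, North-Holland, 1975.
\bibitem{BDG17} A. Bernstein, Y. Disser and M. Gro{\ss}. General bounds for incremental maximization. arXiv:1705.10253, 2017.
\bibitem{DJ04} V. D. Dang and N. R. Jennings. Generating coalition structures with finite bound from the optimal guarantees. \emph{AAMAS}, 2004.
\bibitem{EG77} J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. \emph{Annals of Discrete Mathematics} 1, 1977.
\bibitem{F15} Z. F\"uredi. A proof of the stability of extremal graphs, Simonovits' stability from Szemer\'edi's regularity. \emph{Journal of Combinatorial Theory B} 115, 2015.
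\bibitem{KA10} C. Y. Ku and A. J. Aw. The covering radius problem for sets of perfect matchings. arXiv:1009.0810, 2010.
\bibitem{LS00} K. Larson and T. Sandholm. Anytime coalition structure generation: an average case study. \emph{Journal of Experimental and Theoretical Artificial Intelligence} 12:23--42, 2000.
\bibitem{RMJ11} T. Rahwan, T. Michalak and N. R. Jennings. Minimum search to establish worst-case guarantees in coalition structure generation. \emph{IJCAI}, 2011.
\bibitem{RMWJ15} T. Rahwan, T. Michalak, M. Wooldridge and N. R. Jennings. Coalition structure generation: a survey. \emph{Artificial Intelligence} 229:139--174, 2015.
\bibitem{RZ91} S. Russell and S. Zilberstein. Composing real-time systems. \emph{IJCAI}, 1991.
\bibitem{S98} T. Sandholm, K. Larson, M. Andersson, O. Shehory and F. Tohm\'e. Anytime coalition structure generation with worst case guarantees. \emph{AAAI}, 1998. arXiv:cs/9810005.
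\bibitem{S99} T. Sandholm, K. Larson, M. Andersson, O. Shehory and F. Tohm\'e. Coalition structure generation with worst case guarantees. \emph{Artificial Intelligence} 111:209--238, 1999.
\bibitem{SA11} T. Service and J. Adams. Constant factor approximation algorithms for coalition structure generation. \emph{Autonomous Agents and Multi-Agent Systems} 23, 2011.
\bibitem{Si23} A. Sidorenko. On the asymptotic of lottery numbers. arXiv:2311.07406, 2023.
\bibitem{ZCC03} S. Zilberstein, F. Charpillet and P. Chassaing. Optimal sequencing of contract algorithms. \emph{Annals of Mathematics and Artificial Intelligence} 39, 2003.
\end{thebibliography}
\end{document}
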